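# Overfit Experts Know More: One-Shot Recovery of the Invariant Predictor from Client Heads Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated domain generalization (DG), clients fit linear heads to their own domains and a server ensembles them. In the linear causal model behind FedLOE, averaging the heads reduces the weight on spurious features but does not remove it. We ask whether the heads alone determine the invariant predictor, and find that the answer depends on overfitting. If the heads are population-optimal, no server can tell the invariant predictor from a purely spurious one. If they are fitted to any finite number $n$ of samples from finitely many Gaussian domains, the invariant predictor is identifiable. For $n$ above the dimension $d$, we give a closed-form ensemble that recovers it from the skewness of the heads, with no tuning data or domain labels. On a class of regular Gaussian instances with sufficiently many clients $C$, the minimax error has order $\min\{1,(\nu+d/\nu)/C\}$, where $\nu=n-d+1$. The best local sample size is therefore $d+\Theta(\sqrt d)$. Beyond it, more data improves every expert and worsens the best possible ensemble.

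## 1 Introduction

In federated DG, every client holds data from one domain, and the server wants a predictor for domains that no client has seen. For example, hospitals may each fit a linear head on a shared featurizer and release only its weights. Each head mixes stable relationships with spurious ones, and the server must separate the two.

FedLOE (Bai and Inouye) treats such heads as *locally overfit experts*. Its theory shows that, in a linear structural equation model, one-shot averaging (OSA) lands closer to the invariant predictor than pooled empirical risk minimization (ERM). A gap remains however many clients take part. To go further, FedLOE learns ensemble weights from the labels and logits of tuning sets, which its authors identify as a privacy cost. Other methods that target the invariant predictor also use data or data statistics (Peters et al., 2016; Arjovsky et al., 2019; Wang et al., 2024). This leads to our first question: *Do the heads, by themselves, determine the invariant predictor?*

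The experts in FedLOE's theory are population minimizers. They specialize to their domains but do not overfit their samples, and finite samples are expected to add concentration terms (Remark 3.4 there). Hence our second question: *Is overfitting to the sample only a source of error, or does the server need it?*

We show that the server needs it. Population heads lie on a line through the invariant predictor but do not reveal where on the line it sits. Overfitting scatters the heads around the line, and the shape of the scatter reveals the position. Our contributions are:

1. We prove that population heads do not identify the invariant predictor. With finitely many Gaussian domains, heads fitted to any finite sample size do, including in the interpolating regime $n<d$.
2. We give a one-round linear ensemble that uses only the heads and converges to the invariant predictor. It allows non-Gaussian noise and a different domain on every client. To our knowledge, it is the first rule with this guarantee that uses only the heads.
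3. We prove matching upper and lower bounds on the minimax error. They show that the error eventually grows linearly in the number of samples per client, until it reaches a constant.

## 2 Background

Let $C$ be the number of clients, $n$ the number of samples per client, and $d$ the feature dimension. We write $\nu=n-d+1$ and $\|v\|_A^2=v^\top Av$. Matrix norms are operator norms.

### 2.1 Linear structural equation model

We use the model of Bai and Inouye, which extends an example of Arjovsky et al. (2019):

$$
x_{\mathcal I}=\xi_1,\qquad y=x_{\mathcal I}^\top\alpha_{\mathcal I}+\xi_2,\qquad x_{\mathcal S}=y\,\alpha_{\mathcal S}+\xi_3. \tag{1}
$$

The nonempty sets $\mathcal I$ and $\mathcal S$ partition the $d$ coordinates, and $\alpha_{\mathcal S}\ne0$. The noises are independent and centered, with covariances $\sigma_1^2I$, $\sigma_2^2$ and $\sigma_3^2I$, where each $\sigma_i>0$. A *domain* specifies their laws. Bai and Inouye hold $\sigma_3$ fixed across domains. Our negative results hold under this restriction, and our positive results do not need it.

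Heads act on frozen features $z=Mx$, where $M$ is invertible and unknown. The invariant head is $\psi^*=M^{-\top}(\alpha_{\mathcal I},0)$, which predicts $x_{\mathcal I}^\top\alpha_{\mathcal I}$.

### 2.2 One-shot ensembling from heads alone

Each client independently draws a domain from an unknown law $\pi$ and then draws $n$ samples $(Z_c,y_c)$ from that domain. A finitely supported $\pi$ gives many clients per domain, while a continuous $\pi$ gives each client its own.

Client $c$ sends the minimum-norm least-squares head $\psi_c=Z_c^+y_c$. By $n=\infty$ we mean that it sends its population minimizer. A *server rule* is any measurable function of $\psi_1,\dots,\psi_C$. Its error is

$$
\mathcal E(\widehat\psi)=\|\widehat\psi-\psi^*\|_\Sigma^2,
$$

where $\Sigma$ is the feature covariance pooled over $\pi$.

This error controls robustness. Suppose a test domain keeps the equation for $y$, generates $x_{\mathcal S}$ arbitrarily, and has $\mathbb E[zz^\top]\preceq L\Sigma$. By the triangle inequality, the root mean squared error there is at most $\sigma_2+\sqrt{L\mathcal E(\widehat\psi)}$. We do not claim that $\psi^*$ has the lowest risk on each individual domain.

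## 3 What local overfitting reveals about the invariant predictor

**Motivating observation: perfect experts are ambiguous.** For each domain, define

$$
\tau=\frac{\sigma_3^2}{\|\alpha_{\mathcal S}\|^2},\qquad t=\frac{\sigma_2^2}{\sigma_2^2+\tau}\in(0,1).
$$

The population head is $(1-t)\psi^*+t\psi^{\rm sp}$, where $\psi^{\rm sp}=M^{-\top}(0,\alpha_{\mathcal S}/\|\alpha_{\mathcal S}\|^2)$ uses only spurious features (Bai and Inouye, Eq. 22). This expression treats its two endpoints alike.

**Proposition 3.1.** *For every instance with $\alpha_{\mathcal I}\ne0$, there is a second instance with the same population heads whose invariant head is the first instance's $\psi^{\rm sp}$.*

Thus no number of perfect experts suffices, even when $M=I$.

**Theoretical analysis of overfit experts.** Let the columns of $V$ be an orthonormal basis of $\alpha_{\mathcal S}^\perp$. Define *canonical features*

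$$
\omega=\frac{\alpha_{\mathcal S}^\top x_{\mathcal S}}{\|\alpha_{\mathcal S}\|^2}-\alpha_{\mathcal I}^\top x_{\mathcal I}
=\xi_2+\frac{\alpha_{\mathcal S}^\top\xi_3}{\|\alpha_{\mathcal S}\|^2},
\qquad
u=(x_{\mathcal I},V^\top x_{\mathcal S})=(\xi_1,V^\top\xi_3). \tag{2}
$$

The map $z\mapsto(\omega,u)$ is linear, invertible and common to all domains. The server does not know it. We index $\omega$ by $0$ and $u$ by $1,\dots,d-1$. With $a=(\alpha_{\mathcal I},0)$, we have $y=a^\top u+\xi_2$. In canonical coordinates the invariant head is $(0,a)$ and the population head is $(t,a)$.

**Assumption 3.2** (Gaussian domains). In each domain, the noises are Gaussian.

The next lemma specializes the classical multivariate $t$ law of regression coefficients (Kshirsagar, 1961).

**Lemma 3.3.** *Under Assumption 3.2 with $n\ge d$, a head in canonical coordinates has the law of*

$$
(t,a)+\chi^{-1}\big(\sqrt{\rho_0}\,g_0,\dots,\sqrt{\rho_{d-1}}\,g_{d-1}\big). \tag{3}
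$$

*Here $g\sim N(0,I_d)$, $\chi^2\sim\chi^2_\nu$ and the domain are independent. The scales are $\rho_0=t(1-t)$ and $\rho_j=\tau t/\operatorname{Var}(u_j\mid\text{domain})$ for $j\ge1$.*

The scatter in (3) depends on the feature covariance, which the population heads conceal. Our first theorem shows that this information survives the mixing of unlabeled domains at every sample size.

**Theorem 3.4.** *Fix $1\le n<\infty$. Among instances that satisfy Assumption 3.2, have finitely many domains, and have nonconstant $t$, the law of $\psi_c$ determines $\psi^*$. It also determines the set of the domains' joint covariances of $(z,y)$, each up to a positive scalar.*

The proofs are in Appendices A and B. The key to Theorem 3.4 is that, along a generic ray, each domain's head density has a complex singularity that the other domains cannot cancel.

## 4 SCE: a skewness-corrected ensemble

We now construct an explicit rule for $n\ge d$. By (3), the heads are symmetric about the line $\{(s,a):s\in\mathbb R\}$. The rule finds the direction of this line and then moves the average along it.

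### 4.1 Step 1: Finding the spurious direction

The server computes the mean $\widehat\mu$ and covariance $\widehat\Gamma$ of the heads, both normalized by $1/C$. It then sets

$$
q_c=\frac1d\|\psi_c-\widehat\mu\|^2_{\widehat\Gamma^{-1}},\qquad
\widehat b=\frac1C\sum_{c=1}^C(q_c-1)\psi_c .
$$

The scores $q_c$ average to one and measure how far each expert has strayed. Up to normalization, $\widehat b$ is the skewness vector of Móri, Rohatgi and Székely (1994). When only the label noise varies, noisier domains both rely more on spurious features and scatter more. The heads are therefore skewed along the line.

### 4.2 Step 2: Removing it from the average

The skewness-corrected ensemble (SCE) is

$$
\widehat\psi^{\rm SCE}=\widehat\mu-\widehat\vartheta\,\widehat b
=\sum_{c=1}^C\frac{1-\widehat\vartheta\,(q_c-1)}{C}\,\psi_c,
\qquad
\widehat\vartheta=\frac{\widehat b^\top\widehat\Gamma^{-1}\widehat\mu}{\widehat b^\top\widehat\Gamma^{-1}\widehat b}. \tag{4}
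$$

If this is undefined, the server returns $\widehat\mu$. Like FedLOE's second stage, SCE is a linear combination of heads whose weights may be negative. It has no hyperparameters and takes $O(Cd^2+d^3)$ operations.

Let $w$ be a head in canonical coordinates, with each coordinate standardized to mean zero and variance one. Define its *skewness* as $\kappa=\mathbb E[w_0\|w\|^2]/d$.

**Theorem 4.1.** *Suppose that in each domain the noises have densities, $\xi_1$ is symmetric about zero, and $\xi_3$ is spherically symmetric. Let $n\ge d$. If $\psi_c$ has finite third moments, nonsingular covariance and $\kappa\neq0$, then $\widehat\psi^{\rm SCE}\to\psi^*$ almost surely as $C\to\infty$.*

In comparison, (3) shows that OSA on Gaussian domains converges to $(\mathbb Et,a)$, whose error is $(\mathbb Et)^2\,\mathbb E\omega^2>0$.

*Remark 4.2* (When the skewness is nonzero). Consider Gaussian domains with variances bounded above and away from zero, and let $\nu\ge9$. Suppose $\sigma_3/\sigma_1$ is independent of $t$, as it is when only the label noise varies. Then $\kappa\ge\operatorname{Var}(t)/4$ whenever $(d-1)\operatorname{Var}(t)\ge4$.

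Appendix C proves both statements.

## 5 How much should the experts overfit?

We compare sample sizes on one class of instances that does not depend on $n$.

**Assumption 5.1** (Regular instances). Assumption 3.2 holds and, for a fixed $B\ge64$:

1. $\sigma_1^2,\sigma_2^2,\sigma_3^2$ and $\|\alpha_{\mathcal S}\|^2$ lie in $[1/B,B]$, and $\|\alpha_{\mathcal I}\|^2\le B$.
2. $\operatorname{Var}(t)\ge1/B$.
3. $|\kappa|\ge1/B$ for every $\nu\ge9$.

The partition $(\mathcal I,\mathcal S)$, the featurizer and $\pi$ are otherwise arbitrary.

Let $\mathcal M(n,d,C)$ be the infimum of the errors that a server rule can guarantee with probability at least $0.9$ on every regular instance.

### 5.1 Main results

**Theorem 5.2.** *There is a constant $A=A(B)$ such that, for all $d\ge2$ and $\nu=n-d+1\ge9$:*

*(a) If $C\ge Ad^2\log^4(2d)$, then on every regular instance, with probability at least $0.9$,*

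$$
\mathcal E(\widehat\psi^{\rm SCE})\le\frac AC\Big(\nu+\frac d\nu\Big).
$$

*(b) For every $C\ge1$,*

$$
\mathcal M(n,d,C)\ge\frac1A\min\Big\{1,\ \frac1C\Big(\nu+\frac d\nu\Big)\Big\}.
$$

The zero head has error at most $B^2$, so the two bounds give the following.

**Corollary 5.3.** *In the range of Theorem 5.2(a), with constants depending only on $B$,*

$$
\mathcal M(n,d,C)\asymp\min\Big\{1,\ \frac1C\Big(\nu+\frac d\nu\Big)\Big\}.
$$

*Its minimum over $\nu\ge9$ has order $\sqrt d/C$ and is attained at $n=d+\Theta(\sqrt d)$. Once $n\ge d+C$, every server rule has worst-case error bounded below by a constant.*

The term $d/(\nu C)$ is the ordinary variance of an average of noisy heads. The term $\nu/C$ is the cost of too little overfitting. A shear of the featurizer, combined with a change of $\pi$, can slide $\psi^*$ by $\epsilon$ while fixing every population head. Its trace in the fitted heads is a correlation of order $\epsilon/\sqrt\nu$, and detecting it takes on the order of $\nu/\epsilon^2$ clients. Appendices D and E give the proofs.

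Consequently, if clients must send least-squares heads, a data-rich federation lowers its worst-case error by having every client discard all but $d+\Theta(\sqrt d)$ samples.

## 6 Related work

### 6.1 One-shot averaging and model merging

The closest result is Theorem 3.3 of Bai and Inouye, which compares two estimators that both stay a constant distance from $\psi^*$. SCE uses the same messages as OSA and removes this distance. Analyses of averaging for a common target, such as Zhang et al. (2013), treat local sampling noise as a cost.

The idea of reading covariance from client summaries has precedents. Goswami et al. (2024) estimate class covariances from the dispersion of client means. Abdel Hameed et al. (2026) and Xu et al. (2026) build covariance proxies from fine-tuned weights for data-free merging. These methods aim at performance on the training tasks and do not address causal identification.

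### 6.2 Invariance and maximin aggregation

The projection geometry in (4) builds on maximin effects (Meinshausen and Bühlmann, 2015) and magging (Bühlmann and Meinshausen, 2016). These select the point of the heads' convex hull that is closest to zero in the feature covariance metric. Invariant subspace decomposition (Lazzaretto et al., 2024) likewise splits a predictor into uncorrelated stable and varying parts. Those methods use feature data. Moreover, for $\alpha_{\mathcal I}\neq0$, the head $\psi^*$ lies outside the convex hull of the population heads in (1).

NegDRO (Wang et al., 2024) recovers causal predictors with negative domain weights. It uses the domains' risk functions and assumes equal label-noise variance, which (1) does not. Zhou et al. (2026) give minimax rates for estimating an invariant subspace from raw samples. Their rates improve with the total sample size, whereas ours can deteriorate with it.

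### 6.3 Noise and sample size

Meta-regression corrects bias by extrapolating estimates against their reported variances (Stanley and Doucouliagos, 2014). SCE is similar in spirit but receives no variances. Sample-wise double descent (Nakkiran, 2019) shows that more data can hurt a particular estimator below the interpolation threshold. Theorem 5.2 concerns all server rules and holds above that threshold.

## 7 Conclusion and discussion

In the model that motivates FedLOE, overfitting to the local sample is what allows the invariant predictor to be recovered from the heads. A closed-form ensemble extracts this information at the minimax rate.

The results have limits. They are theoretical and concern linear features and squared loss. The rate is proved for $n\ge d+8$, and for $n<d$ we prove only identifiability. We have not shown that the requirement $C\gtrsim d^2\log^4(2d)$ is necessary. The lower bound uses one spurious feature and a continuum of domains, so subclasses may be easier. It also does not apply to protocols in which clients send other statistics.

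## Broader impact

**Privacy considerations.** SCE avoids sharing tuning labels, logits and features, but it has no formal privacy guarantee. Indeed, Theorem 3.4 shows that enough anonymous heads reveal every domain's covariance up to scale.

# Appendix

## A Proofs of Proposition 3.1 and Lemma 3.3

*Proof of Proposition 3.1.* Keep $M$ and exchange the blocks, so that $\mathcal I'=\mathcal S$ and $\mathcal S'=\mathcal I$. Set

$$
\alpha'_{\mathcal I'}=\frac{\alpha_{\mathcal S}}{\|\alpha_{\mathcal S}\|^2},\quad
\alpha'_{\mathcal S'}=\frac{\alpha_{\mathcal I}}{\|\alpha_{\mathcal I}\|^2},\quad
\sigma_1'=\sigma_3'=1,\quad
(\sigma_2')^2=\|\alpha_{\mathcal I}\|^2\,\frac{1-t}{t}.
$$

This exchanges $\psi^*$ and $\psi^{\rm sp}$. It also gives $\tau'=\|\alpha_{\mathcal I}\|^2$ and $t'=1-t$, so each population head is unchanged. ∎

*Proof of Lemma 3.3.* Fix a domain. For $n\ge d$ the least-squares solution is almost surely unique, so it can be computed in canonical coordinates. By (2), $(\omega,u)$ is Gaussian with a diagonal covariance $H$, and $H_{00}=\sigma_2^2+\tau$. The residual $\xi_2-t\omega$ is independent of $(\omega,u)$ and has variance $\tau t$. Given the design $Z$, the head is therefore Gaussian with mean $(t,a)$ and covariance $\tau t(Z^\top Z)^{-1}$.

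For every $v\neq0$, the ratio $v^\top H^{-1}v/v^\top(Z^\top Z)^{-1}v$ is $\chi^2_\nu$ (Muirhead, 1982, Theorem 3.2.12). Hence the head has the same one-dimensional projections as $(t,a)+\sqrt{\tau t}\,H^{-1/2}g/\chi$, and so the same law. Finally, $\tau t/H_{00}=t(1-t)$. ∎

## B Proof of Theorem 3.4

Let $S\succ0$ be a domain's joint covariance of $(z,y)$. Let $P_S$ be the law of its head, which is unchanged when $S$ is rescaled.

**Lemma B.1.** *Let $d\ge2$ and $1\le n<\infty$. If $S_1,\dots,S_K$ are pairwise non-proportional and have nonzero population heads, then $P_{S_1},\dots,P_{S_K}$ are linearly independent.*

*Proof.* **Step 1: densities along a ray.** For a unit vector $e$, define

$$
R(\lambda)=(-\lambda e,1)^\top S(-\lambda e,1),\qquad Q(\lambda)=(e,\lambda)^\top S^{-1}(e,\lambda).
$$

Both are quadratics in $\lambda$ with no real root. We claim that $P_S$ has a density $p$, continuous away from zero, such that for $\lambda>0$,

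$$
p(\lambda e)\propto
\begin{cases}
R^{-(n+1)/2}, & n\ge d,\\
\lambda^{1-d}\,Q^{-(d+1)/2}, & n=1,\\
\lambda^{n-d}\,N\,R^{-(n+1)/2}\,Q^{-(d-n+2)/2}, & 1<n<d,
\end{cases} \tag{5}
$$

where $N$ is a nonzero real polynomial in $\lambda$ of degree at most two.

The first case is the multivariate $t$ density from Lemma 3.3, since $R(\lambda)$ is the risk of $\lambda e$ and $\nu+d=n+1$.

For $n<d$, let $\varphi$ be the $N(0,S)$ density. In the integral defining $\mathbb EF(Z^+y)$, substitute $y=ZZ^\top v$. The Jacobian is $\det(ZZ^\top)$, and the head becomes $Z^\top v$. The integrand is invariant under $(Z,v)\mapsto(OZ,Ov)$ for orthogonal $O$. Polar coordinates in $v$ thus give

$$
\mathbb EF(Z^+y)\propto\int_0^\infty r^{n-1}\int F(rz_1)\det(ZZ^\top)\prod_{i=1}^n\varphi(z_i,\,r z_i^\top z_1)\,dZ\,dr .
$$

Substitute $\beta=rz_1$. Let $Z'$ contain the other rows, and let $\Pi$ project onto $\beta^\perp$. Then $\det(ZZ^\top)=r^{-2}\|\beta\|^2\det(Z'\Pi Z'^\top)$, so

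$$
p(\beta)\propto\|\beta\|^2\int_0^\infty r^{n-d-3}\varphi\Big(\frac\beta r,\frac{\|\beta\|^2}r\Big)dr\;
\int\det(Z'\Pi Z'^\top)\prod_{i=2}^n\varphi(z_i,z_i^\top\beta)\,dZ'.
$$

At $\beta=\lambda e$, the first integral is proportional to $(\lambda^2Q)^{-(d-n+2)/2}$. For $n=1$ the second integral is absent, which proves that case.

Otherwise, $\varphi(z,z^\top\beta)$ equals $(2\pi R)^{-1/2}$ times the conditional density of $z$ given $y-z^\top\beta=0$. That conditional law is centered Gaussian with covariance $S_{zz}-hh^\top/R$, where $h=S_{zy}-\lambda S_{zz}e$. By Cauchy–Binet, the second integral is proportional to

$$
R^{-(n-1)/2}\;\mathsf e_{n-1}\big(\Pi(S_{zz}-hh^\top/R)\Pi\big),
$$

where $\mathsf e_{n-1}$ is the sum of the principal minors of order $n-1$. Each minor is affine in the rank-one term $hh^\top/R$, and $\Pi$ is constant along the ray. Hence $N=R\,\mathsf e_{n-1}(\cdot)$ is a polynomial of degree at most two. It is positive on the real line. This proves (5).

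**Step 2: coincidences of roots.** Each $R_k$ and $Q_k$ has exactly one root in the upper half-plane. Two such quadratics share that root only if they are proportional. Each proportionality is an algebraic condition on $e$, so it holds either on the whole sphere or on a null set. Fix $e$ outside all these null sets.

If $R_j\propto R_k$ on the whole sphere, evaluating at $\lambda=0$ shows that the factor does not depend on $e$. Thus $S_j\propto S_k$ and $j=k$. The same holds for $Q_j\propto Q_k$, by comparing leading coefficients.

If $R_j\propto Q_k$ on the whole sphere, comparing constant and leading coefficients gives the polynomial identity

$$
\big(e^\top(S_j)_{zz}e\big)\big(e^\top(S_k^{-1})_{zz}e\big)=\text{const}\cdot\|e\|^4 .
$$

The polynomial $\|e\|^2$ is irreducible over $\mathbb R$ for $d\ge2$. Hence both matrices in this identity are multiples of $I$.

**Step 3: singularities cannot cancel.** Suppose a linear relation has a nonzero coefficient on $P_{S_j}$. By continuity, it holds for the densities along the ray. Continue it analytically along a path that ends at one root and avoids the others. If term $j$ is unbounded at that root, another term must have a root there too.

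For $n\ge d$ or $n=1$, this contradicts Step 2. For $1<n<d$, both negative exponents of $R$ and $Q$ in (5) have magnitude at least $3/2$, while $N_j$ has at most a simple zero at a non-real point. Term $j$ is therefore unbounded at the roots of both $R_j$ and $Q_j$.

By Step 2, $R_j\propto Q_k$ and $Q_j\propto R_l$ for some $k,l$. Thus $(S_j)_{zz}$ and $(S_j^{-1})_{zz}$ are both multiples of $I$. However, block inversion gives

$$
(S_j^{-1})_{zz}=\big((S_j)_{zz}\big)^{-1}+\beta_j\beta_j^\top/r_j,
$$

where $\beta_j\neq0$ is the population head and $r_j$ is its risk. This is impossible for $d\ge2$. ∎

*Proof of Theorem 3.4.* Population heads are nonzero because $t>0$. Suppose two instances induce the same law of heads. After merging proportional covariances, Lemma B.1 shows that they have the same covariances up to scale.

These covariances determine the population heads. Choose two distinct ones, $\beta_j$ and $\beta_k$, and put $\delta=\beta_j-\beta_k$ and $H=(S_k)_{zz}$. Then

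$$
\psi^*=\beta_k-\frac{\delta^\top H\beta_k}{\delta^\top H\delta}\,\delta .
$$

Indeed, in canonical coordinates $H$ is diagonal, $\delta$ is parallel to $e_0$, and $\beta_k=(t_k,a)$. The formula does not depend on the scale of $H$, so both instances have the same $\psi^*$. ∎

## C Proofs of Theorem 4.1 and Remark 4.2

*Proof of Theorem 4.1.* Rule (4) commutes with invertible linear maps of the heads, so we work in canonical coordinates. A head equals $(\theta,a+\zeta)$, where $(\theta,\zeta)$ is the least-squares fit of $\xi_2$ on $(\omega,u)$.

In every sample, negate $\xi_1$ and the component of $\xi_3$ orthogonal to $\alpha_{\mathcal S}$. This preserves the law of the data, fixes $(\omega,\xi_2)$, and negates $u$. Hence $(\theta,\zeta)$ and $(\theta,-\zeta)$ have the same law.

It follows that the mean head is $\mu=(\mathbb E\theta,a)$ and that the covariance $\Gamma$ is block diagonal between $\theta$ and $\zeta$. The population version of $\widehat b$ is

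$$
b=\tfrac1d\,\mathbb E\big[(\psi_c-\mu)\|\psi_c-\mu\|_{\Gamma^{-1}}^2\big],
$$

and the same symmetry makes it parallel to $e_0$. For non-Gaussian noise the coordinates of $\zeta$ may be correlated, and standardization is understood as $w=\Gamma^{-1/2}(\psi_c-\mu)$. In the Gaussian case $\Gamma$ is diagonal, so this is coordinatewise. Thus $b=\kappa\sqrt{\Gamma_{00}}\,e_0\neq0$, and

$$
\mu-\frac{b^\top\Gamma^{-1}\mu}{b^\top\Gamma^{-1}b}\,b=(0,a)=\psi^* .
$$

SCE is a function of empirical moments of order at most three, and it is continuous at their population values. The strong law of large numbers completes the proof. ∎

*Proof of Remark 4.2.* Since $\mathbb E\chi^{-2}=1/(\nu-2)$, the coordinates in (3) are uncorrelated with variances

$$
\lambda_0^2=\operatorname{Var}(t)+\frac{\mathbb E[t(1-t)]}{\nu-2},\qquad
\lambda_j^2=\frac{\mathbb E\rho_j}{\nu-2}\quad(j\ge1). \tag{6}
$$

Expanding the third moments gives

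$$
d\kappa=\frac{\mathbb E(t-\mathbb Et)^3+\frac{3}{\nu-2}\operatorname{Cov}(t,t(1-t))}{\lambda_0^3}
+\frac1{\lambda_0}\sum_{j=1}^{d-1}\frac{\operatorname{Cov}(t,\rho_j)}{\mathbb E\rho_j}. \tag{7}
$$

We have $|t-\mathbb Et|\le1$, and $t(1-t)$ is 1-Lipschitz. The first numerator is therefore at most $2\operatorname{Var}(t)\le2\lambda_0^2$ in absolute value.

For $j\ge1$, the scale $\rho_j$ is a constant multiple of either $t$ or $t\sigma_3^2/\sigma_1^2$. Under the independence hypothesis, each summand equals $\operatorname{Var}(t)/\mathbb Et\ge\operatorname{Var}(t)$. Thus

$$
d\kappa\ge\frac{(d-1)\operatorname{Var}(t)-2}{\lambda_0}\ge\frac{(d-1)\operatorname{Var}(t)}2\ge\frac{d\operatorname{Var}(t)}4,
$$

where we used $\lambda_0\le1$. ∎

## D Proof of Theorem 5.2(a)

Put $\eta=C^{-1/2}$. Implied constants depend only on $B$. Taking $A\ge1$ ensures $d\log^2(2d)\,\eta\le1$, and taking $A$ larger makes $\eta$ as small as needed.

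**Step 1: standardization.** Divide canonical coordinate $j$ by $\lambda_j$. The heads become $m+w_c$, where the $w_c$ are independent and centered with identity covariance. By (6) and Assumption 5.1, $\lambda_0\asymp1$ and $\lambda_j^2\asymp1/\nu$ for $j\ge1$. Consequently,

$$
\psi^*=m-m_0e_0,\qquad |m_0|\lesssim1,\qquad\|m\|^2\lesssim\nu,\qquad
\mathcal E(\psi^*+v)\lesssim v_0^2+\|v\|^2/\nu . \tag{8}
$$

Fix a unit vector $f$. Given the domain and $\chi$, the variable $f^\top w$ is Gaussian with bounded mean and variance $\lesssim\nu/\chi^2$. For $\nu\ge9$,

$$
\mathbb E(\nu/\chi^2)^4=\frac{\nu^4}{(\nu-2)(\nu-4)(\nu-6)(\nu-8)}\lesssim1 .
$$

Hence $\mathbb E(f^\top w)^8\lesssim1$, and Minkowski's inequality gives $\mathbb E\|w\|^8\lesssim d^4$.

**Step 2: empirical moments.** Write $\mathbb E_C$ for the average over clients, and define

$$
\bar w=\mathbb E_Cw,\qquad \Delta=\mathbb E_C ww^\top-I,\qquad q^\circ=\|w\|^2/d,\qquad b^\circ=\mathbb E_C[w(q^\circ-1)].
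$$

By symmetry, $\mathbb Eb^\circ=\kappa e_0$. We claim that, with probability at least $0.9$, all of the following hold:

$$
\|\bar w\|^2+\|b^\circ-\kappa e_0\|^2\lesssim d\eta^2\le\eta, \tag{9}
$$

$$
|f^\top\bar w|+|f^\top(b^\circ-\kappa e_0)|+|f^\top\Delta e_0|\lesssim\eta
\quad\text{for }f\in\{e_0,\ m/\|m\|\}, \tag{10}
$$

$$
\mathbb E_C\|w\|^4\lesssim d^2,\qquad \mathbb E_C(w^\top\Delta w)^2\lesssim d^2\eta^2,\qquad\|\Delta\|^2\lesssim\eta . \tag{11}
$$

By Markov's inequality and a union bound, it suffices to prove the corresponding bounds in expectation.

For any fixed unit $f$, each term in (10) is a centered average of independent variables with variance $O(1)$. This proves (10), and summing variances over a basis proves (9). The first bound in (11) follows from Step 1. For the second, write

$$
w_1^\top\Delta w_1=\frac{\|w_1\|^4-\|w_1\|^2}{C}+\frac1C\sum_{c\ge2}\big((w_1^\top w_c)^2-\|w_1\|^2\big),
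$$

where the subscripts index clients. Given $w_1$, the summands are independent and centered with variance $O(\|w_1\|^4)$. The second moment is thus $O(d^4/C^2+d^2/C)=O(d^2\eta^2)$.

For the third bound we use Tropp (2016, Theorem I). For independent centered symmetric $d\times d$ matrices $X_c$,

$$
\mathbb E\Big\|\sum_cX_c\Big\|^2\lesssim\log(2d)\Big\|\sum_c\mathbb EX_c^2\Big\|+\log^2(2d)\,\mathbb E\max_c\|X_c\|^2 .
$$

Take $X_c=(w_cw_c^\top-I)/C$. Cauchy–Schwarz gives $\|\sum_c\mathbb EX_c^2\|\lesssim d/C$. Also,

$$
\mathbb E\max_c\|X_c\|^2\le(C\,\mathbb E\|X_1\|^4)^{1/2}\lesssim d^2C^{-3/2}\le d/C.
$$

Hence $\mathbb E\|\Delta\|^2\lesssim d\log^2(2d)\eta^2\le\eta$. The rest of the proof is deterministic on the event (9)–(11).

**Step 3: the effect of estimating the scores.** Since $\widehat\Gamma=I+\Delta-\bar w\bar w^\top$, a Neumann series gives $\widehat\Gamma^{-1}=I-\Delta+G$ with $\|G\|\lesssim\eta$. Therefore

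$$
d(q_c-q_c^\circ)=-w_c^\top\Delta w_c+w_c^\top Gw_c-2w_c^\top\widehat\Gamma^{-1}\bar w+\bar w^\top\widehat\Gamma^{-1}\bar w .
$$

By (9) and (11), each term has root mean square $O(d\eta)$ over the clients. Because $\mathbb E_Cq=1$, we have $\widehat b=\mathbb E_C[w(q-1)]$. Cauchy–Schwarz now yields

$$
\|\widehat b-b^\circ\|\le\|I+\Delta\|^{1/2}\big(\mathbb E_C(q-q^\circ)^2\big)^{1/2}\lesssim\eta .
$$

**Step 4: the projection.** Define $\varepsilon$ and $\varepsilon'$ by $\widehat b/\kappa=e_0+\varepsilon$ and $\widehat\Gamma^{-1}\widehat b/\kappa=e_0+\varepsilon'$. Then

$$
\varepsilon'=\varepsilon-\Delta e_0-\Delta\varepsilon+G(e_0+\varepsilon).
$$

Since $|\kappa|\ge1/B$, we have $\|\varepsilon\|^2\lesssim d\eta^2\le\eta$. The last two terms above thus have norm $O(\eta)$. It follows that $\|\varepsilon'\|^2\lesssim\eta$ and that $|f^\top\varepsilon|+|f^\top\varepsilon'|\lesssim\eta$ for both vectors $f$ in (10). Hence

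$$
\gamma:=\kappa\widehat\vartheta
=\frac{(e_0+\varepsilon')^\top(m+\bar w)}{(e_0+\varepsilon')^\top(e_0+\varepsilon)}
=\frac{m_0+O((1+\|m\|)\eta)}{1+O(\eta)}
=m_0+O(\sqrt\nu\,\eta).
$$

The error vector is

$$
v=\widehat\psi^{\rm SCE}-\psi^*=\bar w-m_0\varepsilon-(\gamma-m_0)(e_0+\varepsilon).
$$

Thus $v_0^2\lesssim\nu\eta^2$ and $\|v\|^2\lesssim(d+\nu)\eta^2$. Substituting into (8) proves the claim. ∎

## E Proof of Theorem 5.2(b)

Implied constants in this section are absolute.

### E.1 A family of regular instances

Let $J$ be a uniform random sign. Let $U$ be independent of $J$, with density $f(v)=8\cos^2(4\pi v)$ on $[-\frac18,\frac18]$. This density vanishes at the endpoints and satisfies $\mathbb E(f'/f)^2(U)=64\pi^2$. Put $T=\frac12+\frac J8+U$.

For $\epsilon\in[0,\frac1{32}]$ and $a\in\mathbb R^{d-1}$ with $\|a\|\le1$, define an instance by

$$
|\mathcal S|=1,\quad\alpha_{\mathcal S}=\sigma_3=1,\quad\alpha_{\mathcal I}=a,\quad
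t=T+\epsilon,\quad\sigma_2^2=\frac t{1-t},\quad\sigma_1^2=\frac t{2+J}.
$$

Its features are $z=(\omega,\,u+\epsilon\omega e_1)$, an invertible linear function of $x$.

All noise variances lie in $[\frac1{12},4]$, and $\frac1{64}\le\operatorname{Var}(t)\le\frac1{32}$. For $j\ge1$ we have $\rho_j=2+J$, so each summand in (7) equals $\frac1{16}$. Since $t$ is symmetric about $\frac12+\epsilon$, the first numerator in (7) equals $-6\epsilon\operatorname{Var}(t)/(\nu-2)\ge-\epsilon\lambda_0^2$. Also $\lambda_0\le\frac12$ by (6). Thus, for every $\nu\ge9$,

$$
\kappa\ge\frac{(d-1)/16-1/32}{d\lambda_0}\ge\frac1{32}.
$$

Every instance in the family is therefore regular.

Write $s(t)=\sqrt{t(1-t)}$ and $\zeta_j=\sqrt{2+J}\,g_j/\chi$ for $j\ge1$. By Lemma 3.3, the observed head and the target are

$$
\psi=\big(t+s(t)g_0/\chi-\epsilon(a_1+\zeta_1),\ a+\zeta\big),\qquad\psi^*=(-\epsilon a_1,\ a). \tag{12}
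$$

Since $\mathbb E\omega^2\ge1$ and $\mathbb E\sigma_1^2\ge\frac1{12}$,

$$
\mathcal E(\psi^*+v)\ge(v_0+\epsilon v_1)^2+\frac1{12}\sum_{j\ge1}v_j^2\ge\frac{\|v\|^2}{13}. \tag{13}
$$

### E.2 The term $\nu/C$

Fix $a=e_1$. In (12), the only coordinate that depends on $\epsilon$ is

$$
h=T+s(T+\epsilon)\,g_0/\chi-\epsilon\zeta_1,\qquad\text{with}\qquad
\dot h:=\partial_\epsilon h=s'g_0/\chi-\zeta_1 .
$$

We convert differentiation in $\epsilon$ into differentiation in the latent variables. Put $\ell=s'/s$, evaluated at $t$, and define

$$
D=\partial_U-\ell g_0\,\partial_{g_0}.
$$

Then $Dh=1+s'g_0/\chi-\ell s g_0/\chi=1$, and $D$ annihilates the other coordinates of the head.

Let $F$ be a smooth function of all $C$ heads, with bounded gradient and $|F|\le1$. The chain rule gives $\partial_\epsilon F=\sum_c\dot h_cD_cF$. Integrate by parts in each client's $U$ and $g_0$. There are no boundary terms, because $f$ vanishes at its endpoints. We obtain

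$$
\frac{d}{d\epsilon}\mathbb E_\epsilon F=\mathbb E\Big[F\sum_{c=1}^CY_c\Big],
\qquad
Y=-D\dot h-\dot h\Big(\frac{f'}f(U)-\ell(1-g_0^2)\Big).
$$

The $Y_c$ are independent. The same integration by parts with $F=1$ shows that they are centered.

Here $D\dot h=(s''-\ell s')g_0/\chi$, and $s',s'',\ell$ are bounded on $[\frac14,\frac{25}{32}]$. Thus $Y$ equals $\chi^{-1}$ times a variable that is independent of $\chi$ and has bounded second moment. So $\mathbb EY^2\lesssim1/\nu$, and Cauchy–Schwarz gives

$$
|\mathbb E_\epsilon F-\mathbb E_0F|\lesssim\epsilon\sqrt{C/\nu}.
$$

Taking the supremum over $F$ gives the same bound on total variation. We can therefore choose $\epsilon\asymp\min\{1,\sqrt{\nu/C}\}$ so that the two laws of the $C$ heads are within total variation $\frac12$.

The zeroth coordinates of the two targets differ by $\epsilon$. By Le Cam's two-point argument, any rule misses that coordinate by at least $\epsilon/2$ with probability at least $\frac14$ on one of the two instances. By (13),

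$$
\mathcal M\gtrsim\min\{1,\nu/C\}. \tag{14}
$$

### E.3 The term $d/(\nu C)$

We use Assouad's argument. Fix $\epsilon=0$, and draw $a$ uniformly from $\{\pm\delta\}^{d-1}$, where $\delta^2=\min\{1/d,\,1/(4\nu C)\}$.

The joint law of $(J,U,g_0,\chi)$ does not depend on $a$. Given these variables, the zeroth coordinate of a head is fixed and the rest are $N(a,(2+J)\chi^{-2}I)$. Changing one sign of $a$ thus changes the law of the $C$ heads by Kullback–Leibler divergence at most $2C\nu\delta^2\le\frac12$. By Pinsker's inequality, the total variation is at most $\frac12$.

Every rule therefore gets each sign wrong with probability at least $\frac14$. The fraction of wrong signs lies in $[0,1]$, so it is at least $\frac18$ with probability at least $\frac17$. The same then holds for some fixed $a$. On that event, (13) gives $\mathcal E\gtrsim d\delta^2$. Since $\frac17>0.1$,

$$
\mathcal M\gtrsim\min\{1,d/(\nu C)\}. \tag{15}
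$$

The larger of the two minima in (14) and (15) is at least $\frac12\min\{1,(\nu+d/\nu)/C\}$, which completes the proof. ∎
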